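# Rigidity of Constraint Sets for Euclidean-Projected Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix–Shampoo, as analyzed by Sarkar, Mandal and Wells, follows a preconditioned step by a Euclidean projection. Its stationarity bound contains a term of order $\varepsilon^{-2}$ in the ridge parameter, even without noise or drift. We determine all compact convex sets on which the iteration comes to rest only at stationary points. For vectors, every set qualifies. For nonsquare matrices, the set must be a translate of the convex hull of all matrices with prescribed singular values. Square matrices admit explicit additional summands. For tensors of order at least three, only single points qualify. No symmetry or smoothness of the set is assumed. On every matrix set outside the list, the $\varepsilon^{-2}$ term is attained. On every set in the list, under isotropic noise and for any fixed ridge, the unmodified algorithm converges to stationarity. It also tracks a strongly convex minimizer at the optimal rate for a gradient-variation budget, including on the boundary.

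## 1 Introduction

Consider the time-varying problem

$$
W_t^\star\in\arg\min_{W\in\mathcal W}F_t(W),\tag{Opt}
$$

where $\mathcal W\subset\mathbb R^{m\times n}$ is compact and convex and each round reveals one stochastic gradient. Shampoo [2] multiplies this gradient on both sides by inverse roots of second-moment matrices. Standard analyses then project in the metric of the preconditioner [3, 4]. That projection has no closed form even on the spectral-norm ball [5].

Sarkar, Mandal and Wells [1] use the Frobenius projection instead. They treat the preconditioner as a perturbation of the identity, at a cost of order $\varepsilon^{-2}$, and obtain the minimax tracking rate by letting the ridge $\varepsilon$ grow. Their upper bounds depend on $\mathcal W$ only through its diameter.

Stepping in one metric and projecting in another can stall an algorithm [7]. Shampoo's metric, however, is built from the gradient on which it acts, so some sets might tolerate the mismatch. This suggests a question: *on which constraint sets does Euclidean-projected Shampoo stop at the right points?* A second question follows: *on those sets, does it converge under noise and drift with the ridge held fixed?*

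### 1.1 Our Contributions

1. **A complete classification.** Theorem 1 lists the compatible sets for every matrix shape. Spectral-norm and nuclear-norm balls are compatible. Frobenius balls and entrywise boxes are not. Except in shape $2\times2$, compatibility forces rotational symmetry.
2. **Sharpness of the ridge term.** On every incompatible set, the algorithm can stall with squared stationarity gap of order $\varepsilon^{-2}$, whatever its momentum parameters (Theorem 2).
3. **Muon and tensor Shampoo.** Without a ridge, only spectral-norm balls remain (Corollary 1). From tensor order three on, only points remain (Theorem 3).
4. **Convergence with a fixed ridge.** On compatible sets, the only term of our stationarity bound that tuning cannot remove for a fixed objective is the anisotropy of the noise (Theorem 4). Anisotropic noise causes a bias on every nontrivial set (Theorem 5).

### 1.2 Related Work

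Earlier work handles the mismatch by changing the algorithm. Two-metric projection methods adapt the scaling to the active constraints [7], and anisotropic proximal gradient adapts the backward step to a nonlinear preconditioner [8]. Jiang et al. [5] and Kovalev [6] design adaptive matrix methods that avoid preconditioned projections. We fix the algorithm and characterize the sets.

Shampoo without memory or ridge steps along the polar factor of the gradient [10], as Muon does with its momentum [9]. Such steps are combined with norm constraints in network training [11, 12]. The use of momentum to remove the noise floor of projected stochastic gradient descent follows Gao, Rodomanov and Stich [13].

Our classification consists mostly of *orbitopes*, the convex hulls of group orbits [14]. Their faces and Minkowski sums are well understood [15–17], and the sufficiency half of Theorem 1 rests on their classical support functions. That literature starts from an invariant body. Our main task is to deduce invariance, and we know of no earlier result that does so from this hypothesis.

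The commutative analogue behaves differently. Bodies whose support function is linear on the chambers of a finite reflection group generalize Edmonds' polymatroids [18, 19]. For signed permutations of $d$ coordinates they form a family with $3^d-1$ parameters and need not be symmetric.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the spectral and nuclear norms. The symbol $\lesssim$ hides universal constants. Let $r=\min\{m,n\}$, and let $s_1(Y)\ge\dots\ge s_r(Y)$ be the singular values of $Y$. Given a singular value decomposition $Y=\sum_i s_iu_iv_i^\top$ and a function $f$ with $f(0)=0$, put $f[Y]=\sum_if(s_i)u_iv_i^\top$.

The set $\mathcal W$ is nonempty, compact and convex. Its support function is $h(Y)=\max_{W\in\mathcal W}\langle Y,W\rangle$, and $\partial h(Y)$ is the face of maximizers. The normal cone at $W$ is $\mathcal N(W)=\{Y:W\in\partial h(Y)\}$. The Frobenius projection satisfies $\Pi(Z)=W$ if and only if $Z-W\in\mathcal N(W)$.

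### 2.1 Problem Setup

Denote the bias-corrected exponential average of a sequence by

$$
\mathrm{EMA}_{\beta,t}(x)=\sum_{j=1}^t\frac{(1-\beta)\beta^{t-j}}{1-\beta^t}\,x_j .
$$

**Algorithm 1 (Matrix–Shampoo [1]).** Choose $W_1\in\mathcal W$, $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$. At round $t$, receive a stochastic gradient $G_t$ at $W_t$ and set

$$
M_t=\mathrm{EMA}_{\beta_1,t}(G),\qquad D_t^L=\mathrm{EMA}_{\beta_2,t}(GG^\top),\qquad D_t^R=\mathrm{EMA}_{\beta_2,t}(G^\top G),
$$

$$
W_{t+1}=\Pi\Big(W_t-\alpha\,(I+D_t^L/\varepsilon)^{-1/4}M_t\,(I+D_t^R/\varepsilon)^{-1/4}\Big).
$$

Stationarity is measured by $\mathcal G_{\alpha,t}(W)=\alpha^{-1}\{W-\Pi(W-\alpha\nabla F_t(W))\}$. We drop the index $t$ for a fixed objective $F$.

Put $\Phi_\tau(Y)=Y(I+\tau Y^\top Y)^{-1/2}$. Suppose the gradients are exact, the objective is fixed, and $Y=-\nabla F(W)$. Averages of constant sequences are constant, so the run started at $W$ stays there forever if and only if $\Phi_{1/\varepsilon}(Y)\in\mathcal N(W)$. We then call $W$ a *rest point*. The point is stationary if and only if $Y\in\mathcal N(W)$.

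We call $\mathcal W$ **compatible** if rest points are always stationary, that is,

$$
\Phi_{1/\varepsilon}(Y)\in\mathcal N(W)\ \Longrightarrow\ Y\in\mathcal N(W)\qquad\text{for all }W\in\mathcal W\text{ and all }Y.\tag{1}
$$

This condition does not involve $\alpha,\beta_1,\beta_2$. It is also independent of $\varepsilon$, because $\Phi_\tau(cY)=c\,\Phi_{c^2\tau}(Y)$. Lemma 1 shows that it is equivalent to the reverse implication.

## 3 Main Results

For $1\le k\le r$, let

$$
\mathcal K_k=\{W:\|W\|_{\rm op}\le1,\ \|W\|_*\le k\}.
$$

Thus $\mathcal K_1$ is the nuclear-norm ball and $\mathcal K_r$ is the spectral-norm ball. When $m=n$, let $\mathcal R_\pm$ be the convex hull of the orthogonal matrices of determinant $\pm1$. Sums of sets are Minkowski sums.

**Theorem 1 (Classification of compatible sets).** *Below, $C$ is an arbitrary matrix and all coefficients $\rho$ are nonnegative.*

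1. *If $r=1$, every $\mathcal W$ is compatible.*
2. *If $r\ge2$ and $m\ne n$, then $\mathcal W$ is compatible if and only if*
$$\mathcal W=C+\rho_1\mathcal K_1+\dots+\rho_r\mathcal K_r.$$
3. *If $m=n\ge3$, then $\mathcal W$ is compatible if and only if*
$$\mathcal W=C+\rho_1\mathcal K_1+\dots+\rho_n\mathcal K_n+\rho_+\mathcal R_++\rho_-\mathcal R_-.$$
4. *If $m=n=2$, then $\mathcal W$ is compatible if and only if $\mathcal W=\mathcal A_++\mathcal A_-+\rho\mathcal K_2$, where $\mathcal A_\pm$ is any nonempty compact convex subset of the plane spanned by $\mathcal R_\pm$.*

By von Neumann's trace inequality, $\sum_k\rho_k\mathcal K_k$ is the convex hull of all matrices with singular values $w_i=\sum_{k\ge i}\rho_k$. Symmetry is necessary in cases 2 and 3, but it is not sufficient. For $r\ge2$, no Schatten-$p$ ball with $1<p<\infty$ is compatible.

As $\varepsilon\downarrow0$, the direction of $\Phi_{1/\varepsilon}(Y)$ tends to that of $\operatorname{polar}(Y)=\sum_{s_i>0}u_iv_i^\top$. In this limit the list shrinks.

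**Corollary 1 (Projected Muon).** *Let $r\ge2$. Condition (1) holds with $\operatorname{polar}$ in place of $\Phi_{1/\varepsilon}$ if and only if $\mathcal W=C+\rho\mathcal K_r$.*

An incompatible set has spurious rest points for every $\varepsilon$. The next result shows that, in the worst case, their squared error never decays faster than $\varepsilon^{-2}$.

**Theorem 2 (The ridge term on incompatible sets).** *Suppose $\mathcal W$ is not compatible. There are $W_1\in\mathcal W$, constants $c,\varepsilon_0>0$ and a bounded family $(Y_\varepsilon)_{\varepsilon\ge\varepsilon_0}$ with the following property. If $\nabla F(W_1)=-Y_\varepsilon$, then Algorithm 1 with exact gradients satisfies, for all $\alpha,\beta_1,\beta_2$ and $t$,*

$$
W_t=W_1,\qquad\|\mathcal G_\alpha(W_t)\|^2\ge\frac{c}{(1+\alpha)^2\varepsilon^2}.
$$

*For $F(W)=\frac12\|W-W_1-Y_\varepsilon\|^2$, this gives $\|W_t-W^\star\|^2\ge c/(4\varepsilon^2)$. If $\mathcal W$ has nonempty interior, one may instead choose a nonconvex $F$ with an interior global minimizer and a smoothness constant independent of $\varepsilon$.*

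The last choice meets the assumptions of Theorem 4 in [1]. With $\beta_1=0$ and no noise, that theorem bounds the long-run squared gap by $O(\varepsilon^{-2})$. Its dependence on the ridge is therefore sharp on every incompatible body.

For tensors of order $k$, Shampoo applies an inverse $2k$-th root along each mode [2]. At a rest point, $\Phi_\tau(Y)$ is obtained by multiplying $Y$ along each mode $i$ by $(I+\tau Y_{(i)}Y_{(i)}^\top)^{-1/(2k)}$, where $Y_{(i)}$ is the $i$-th unfolding. Compatibility is again defined by (1).

**Theorem 3 (Tensor Shampoo).** *If $k\ge3$ and $n_1,\dots,n_k\ge2$, the only compatible compact convex subsets of $\mathbb R^{n_1\times\dots\times n_k}$ are single points.*

## 4 Nonconvex Projected Stationarity

We now show that correct rest points lead to convergence. We use the predictable framework of [1], with minimizers allowed anywhere in $\mathcal W$.

**Assumption 1 (Objectives and noise).** The function $F_t$ and the iterate $W_t$ are $\mathcal F_{t-1}$-measurable, and $\mathcal F_0$ is trivial. On $\mathcal W$, the gradient $\nabla F_t$ is $L$-Lipschitz, $\|\nabla F_t\|_{\rm op}\le B$ and $F_t\ge F_\star$. The noise $\Xi_t=G_t-\nabla F_t(W_t)$ is $\mathcal F_t$-measurable, with $\mathbb E[\Xi_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\Xi_t\|^4\mid\mathcal F_{t-1}]\le\sigma^4$. We take $B\ge\sigma$.

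**Assumption 2 (Noise anisotropy).** There are constants $a,b\in[0,\sigma^2]$ and $\chi\ge0$ such that

$$
\big\|\mathbb E[\Xi_t\Xi_t^\top\mid\mathcal F_{t-1}]-aI\big\|\le\chi,\qquad\big\|\mathbb E[\Xi_t^\top\Xi_t\mid\mathcal F_{t-1}]-bI\big\|\le\chi .
$$

Assumption 2 always holds with $\chi=\sigma^2$. It holds with $\chi=0$ when the entries are conditionally uncorrelated with a common fixed variance.

We measure drift by the objective variation of [1] and a deterministic gradient-variation budget $\mathcal H_T$:

$$
\mathcal V_T=\sum_{t<T}\big[F_{t+1}(W_{t+1})-F_t(W_{t+1})\big]_+,\qquad\sum_{t<T}\delta_t^2\le\mathcal H_T,\quad\delta_t=\sup_{\mathcal W}\|\nabla F_{t+1}-\nabla F_t\|.
$$

Set

$$
\omega=\frac{B^2}{\varepsilon},\qquad\Lambda=(1+2\omega)^{3/2},\qquad\ell=\frac{\beta_1}{1-\beta_1}+\frac{\omega\beta_2}{1-\beta_2}.
$$

**Theorem 4 (Projected-gradient rate on compatible sets).** *Let $\mathcal W$ be compatible and let Assumptions 1–2 hold. For every $\varepsilon>0$ and $0<\alpha\le1/\{4L(1+\Lambda\ell)\}$,*

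$$
\begin{aligned}
\frac1T\sum_{t=1}^T\mathbb E\|\mathcal G_{\alpha,t}(W_t)\|^2\lesssim{}&
\underbrace{\Lambda^2\,\frac{F_1(W_1)-F_\star+\mathbb E\mathcal V_T}{\alpha T}}_{\text{initialization and variation}}
+\underbrace{\Lambda^4\ell^2\frac{\mathcal H_T}{T}}_{\text{memory lag}}
+\underbrace{\Lambda^4\frac{B^2\chi^2}{\varepsilon^2}}_{\text{anisotropy}}\\
&+\underbrace{\Lambda^4\sigma^2\Big\{(1-\beta_1)+\omega^2(1-\beta_2)+(1+\omega^2)\frac{\log(eT)}T\Big\}}_{\text{filtered noise}}.
\end{aligned}
$$

For a fixed objective with exact gradients, the bound is $O(1/T)$ for every $(\beta_1,\beta_2,\varepsilon)$. With isotropic noise, the choice $1-\beta_1=1-\beta_2=T^{-1/2}$ and the largest permitted $\alpha$ give $O(T^{-1/2})$ for every fixed ridge.

Neither rate follows from Theorem 4 in [1], which retains the ridge term and a momentum term proportional to $\beta_1^2$. In exchange, our bound holds in expectation, uses $\mathcal H_T$, and has constants that grow polynomially in $B^2/\varepsilon$.

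**Corollary 2 (Tracking up to the boundary).** *In Theorem 4, suppose that each $F_t$ is $\mu$-strongly convex, $\chi=0$ and $T^{-1/2}\le\mathcal H_T\le T$. Take $1-\beta_1=1-\beta_2=(\mathcal H_T/T)^{1/3}$ and the largest permitted $\alpha$. Then, for a constant $K=K(\mu,L,B,\varepsilon,\mathcal W)$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|W_t-W_t^\star\|^2\le K\Big(\frac{\mathcal H_T}{T}\Big)^{1/3}.
$$

When $\mathcal W$ has interior, this order in $\mathcal H_T$ and $T$ is minimax. The hard instances in Theorem 2 of [1] are translating quadratics, whose gradient variation is $\mu^2$ times their squared path variation. Their Gaussian noise becomes isotropic after adding independent noise, which cannot help an algorithm. On an incompatible set the corollary fails for every fixed ridge, even without drift, because a spurious rest point exists.

The anisotropy term cannot be removed by a better choice of set.

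**Theorem 5 (Anisotropic noise).** *Let $\max\{m,n\}\ge2$, let $\mathcal W$ contain more than one point, and fix $\varepsilon>0$. There are a linear objective $F$ and i.i.d. symmetric two-point noise such that every tuning with $\beta_1,\beta_2\to1$ and $\alpha T\to\infty$ satisfies*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[F(W_t)-\min_{\mathcal W}F\big]>0.
$$

## 5 Examples

We give three exact examples in place of simulations. Each has $F(W)=-\langle Y,W\rangle$ and no noise.

**Frobenius ball.** Take $Y=\operatorname{diag}(2,1)$ and $\varepsilon=1$. The diagonal entries of the minimizer have ratio $2$. Those of the unique rest point have ratio $\sqrt{8/5}$.

**Entrywise box.** For $Y=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, the lower-left entry of $\Phi_{1/\varepsilon}(Y)$ is negative for every $\varepsilon$. Replace the zero in $Y$ by a small enough positive number. The minimizer then has this entry at the top of its interval, while Shampoo drives it to the bottom.

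**Nuclear-norm ball.** Take $Y=\operatorname{diag}(2,1)$. Projected Muon rests at the suboptimal point $\operatorname{diag}(0,1)$. Shampoo with any positive ridge rests only at the minimizer $\operatorname{diag}(1,0)$.

## 6 Conclusion

The shape of the constraint set decides whether Shampoo can be combined with a Euclidean projection. On the sets of Theorem 1, any fixed ridge yields convergence under isotropic noise. On all other sets, the ridge term of [1] reflects actual stalling. We have not optimized the dependence of Theorem 4 on $B^2/\varepsilon$, and unbounded sets remain to be classified.

## A Appendix

For orthogonal matrices $U,V$ with columns $u_i,v_i$, define the *chamber*

$$
\mathcal C(U,V)=\Big\{\sum_{i\le r}s_iu_iv_i^\top:s_1\ge\dots\ge s_r\ge0\Big\}.
$$

The *open chamber* is the subset where all the inequalities are strict.

### A.1 Proof of Theorem 1

**Lemma 1 (Invariance of faces).** *Let $\Phi$ be continuous on an open set. If $\partial h(\Phi Y)\subset\partial h(Y)$ throughout that set, then equality holds throughout.*

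*Proof.* By [20, Theorem 25.6], $\partial h(Y)$ is the closed convex hull of the limits of $\nabla h(Y_j)$ along points of differentiability $Y_j\to Y$. Faces are nonempty, so the hypothesis gives $\nabla h(Y_j)\in\partial h(\Phi Y_j)$. The graph of $\partial h$ is closed, so each limit lies in the closed convex set $\partial h(\Phi Y)$. ∎

Apply the lemma to $\Phi_\tau$, and to its inverse $\Phi_{-\tau}$ on $\{\|Y\|_{\rm op}<\tau^{-1/2}\}$. It follows that (1) and its converse are each equivalent to

$$
\partial h(\Phi_\tau Y)=\partial h(Y)\qquad\text{for all }Y\text{ and all }\tau\ge0.\tag{2}
$$

**Lemma 2 (Linearity on chambers).** *The following are equivalent.*

- (a) *$\mathcal W$ is compatible.*
- (b) *$h$ is linear on every chamber.*
- (c) *If $Y\in\mathcal N(W)$ and $\psi$ is nondecreasing with $\psi(0)=0$, then $\psi[Y]\in\mathcal N(W)$.*

*Proof.* (a)⇒(b). Identify an open chamber with $\{s_1>\dots>s_r>0\}$, and partition it into cells according to the face $\partial h$. Each cell is a convex cone, since a positive combination of two functionals with the same maximizers has those maximizers.

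By (2), the cell of $s$ contains the curve $\tau\mapsto(s_i(1+\tau s_i^2)^{-1/2})_i$. Its Taylor coefficients at zero are nonzero multiples of the vectors $(s_i^{2j+1})_i$, which span $\mathbb R^r$ by the Vandermonde determinant. Every cell therefore has nonempty interior, and there are countably many cells.

Each cell is relatively closed. Indeed, let a cell $E$ with face $A$ have a limit point in a cell $E'$ with face $A'$. Then $A\subset A'$, because the graph of $\partial h$ is closed. Take $W\in A$ and $W'\in A'$. The functionals $\langle W,\cdot\rangle$ and $\langle W',\cdot\rangle$ both equal $h$ on $E'$. Since $E'$ has interior, they agree on the whole chamber, and in particular on $E$. Hence $W'\in A$, so $A'=A$ and $E'=E$.

By Sierpiński's theorem [21], a compact interval has no countable partition into two or more nonempty closed sets. Every segment in the open chamber thus lies in one cell. So $h$ is linear on the open chamber, and by continuity on its closure.

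(b)⇒(c). Write $Y=\sum_k(s_k-s_{k+1})J_k$, where $J_k=\sum_{i\le k}u_iv_i^\top$ and $s_{r+1}=0$. The function $g=h-\langle W,\cdot\rangle$ is nonnegative, linear on the chamber, and zero at $Y$. Hence $g(J_k)=0$ whenever $s_k>s_{k+1}$. It follows that $g(\psi[Y])=\sum_k(\psi(s_k)-\psi(s_{k+1}))g(J_k)=0$.

(c)⇒(a). The map $s\mapsto s(1+\tau s^2)^{-1/2}$ is strictly increasing, so $Y=\psi[\Phi_\tau Y]$ for some $\psi$ as in (c). ∎

**Lemma 3 (Rigidity).** *Let $m\ge n\ge2$ and $m\ge3$. Put $\Omega=\mathbb R^{m\times n}$ if $m>n$, and $\Omega=\{\det\ge0\}$ if $m=n$. If a support function $h$ is linear on every chamber, then there are a matrix $C$ and real numbers $w_i$ with*

$$
h(Y)=\langle C,Y\rangle+\sum_{i=1}^nw_is_i(Y),\qquad Y\in\Omega.\tag{3}
$$

*Proof.* *Step 1: smoothing.* The set $\Omega$ is the union of the chambers with $(U,V)\in\mathsf K=SO(m)\times SO(n)$. For a smooth probability density $p$ with respect to Haar measure on $\mathsf K$, let

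$$
h_p(Y)=\int_{\mathsf K}h(U^\top YV)\,p(U,V)\,dU\,dV.
$$

This is a support function that is linear on chambers. By invariance of Haar measure, $(U,V)\mapsto h_p(UYV^\top)$ is smooth for each $Y$. Also $h_p\to h$ pointwise as $p$ concentrates at the identity. The functions (3) form a finite-dimensional space, which is closed under pointwise limits. We may therefore assume that, on each of these chambers,

$$
h\Big(\sum_is_iu_iv_i^\top\Big)=\sum_is_i\,y_i(U,V)\tag{4}
$$

with $y_i$ smooth on $\mathsf K$. Near a matrix with distinct positive singular values, the singular value decomposition can be chosen smoothly. So $h$ is smooth near every point of these open chambers.

Let $X$ be the gradient at one such point. The function $h-\langle X,\cdot\rangle$ is nonnegative, linear on the chamber, and zero at a relatively interior point. It therefore vanishes on the chamber. Thus $\nabla h$ takes a single value $X(U,V)$ on the open chamber. This value is smooth on $\mathsf K$, and $y_i=u_i^\top Xv_i$.

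*Step 2: differential identities.* Differentiate (4) along a curve in $\mathsf K$ and compare the coefficients of $s_i$. This gives

$$
\dot y_i=\dot u_i^\top Xv_i+u_i^\top X\dot v_i,\qquad\text{equivalently}\qquad u_i^\top\dot Xv_i=0.\tag{5}
$$

Let $\mathsf A_{ij}$ be differentiation along the rotation $\dot u_i=u_j$, $\dot u_j=-u_i$, with all other columns and $V$ fixed. Define $\mathsf B_{ij}$ in the same way for $V$. Every $\mathsf A$ commutes with every $\mathsf B$, as they act on different factors of $\mathsf K$.

Fix $i\le n$. Choose $j\le n$ with $j\ne i$, and $k\le m$ with $k\notin\{i,j\}$. This uses $n\ge2$ and $m\ge3$. By (5), $\mathsf B_{ji}y_j=u_j^\top Xv_i$ and $\mathsf A_{ik}y_j=0$. Hence

$$
\mathsf A_{ik}(u_j^\top Xv_i)=\mathsf B_{ji}\mathsf A_{ik}y_j=0.\tag{6}
$$

*Step 3: dependence on $U$.* Fix $V$. By (5), $y_i$ is constant along curves that fix $u_i$. The fibers of $U\mapsto u_i$ are connected, so $y_i=f(u_i)$ for a smooth function $f$ on the unit sphere. Equation (5) also identifies the tangential part of $Xv_i$ with the spherical gradient of $f$. Thus

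$$
Xv_i=x(u_i),\qquad x(u)=f(u)u+\nabla f(u).
$$

For a unit tangent vector $z$ at $u$, the derivative $dx_u[z]$ is orthogonal to $u$ by (5). By (6) it is orthogonal to every unit vector $z'\perp u,z$, because each orthonormal triple $(u,z',z)$ occurs as $(u_i,\pm u_j,u_k)$. Every tangent vector is therefore an eigenvector of $dx_u$, and $dx_u=w(u)\,\mathrm{Id}$ for a smooth function $w$.

We now use the classical argument for totally umbilic hypersurfaces. Equality of mixed partial derivatives gives $dw[z]\,z'=dw[z']\,z$ for all tangent vectors $z,z'$. The sphere has dimension at least two, so $dw=0$. Hence $x(u)=c+wu$ with $c,w$ constant.

Doing this for each $i$ and using $X=\sum_iXv_iv_i^\top$, we obtain smooth functions $C(V)$ and $w_i(V)$ with

$$
X(U,V)=C(V)+\sum_iw_i(V)\,u_iv_i^\top .
$$

*Step 4: dependence on $V$.* Move $V$ with $U$ fixed. Since $\dot v_i\perp v_i$, equation (5) becomes $u_i^\top\dot Cv_i+\dot w_i=0$. This holds for every unit vector $u_i$, so $\dot w_i=0$ and $\dot Cv_i=0$ for all $i$. As $SO(n)$ is connected, $C$ and the $w_i$ are constant. Substitution in (4) gives (3). ∎

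**Proof of Theorem 1.** We use criterion (b) of Lemma 2 and assume $m\ge n$ by transposition. If $r=1$, the chambers are rays and (b) is automatic.

*Step 1: sufficiency in cases 2 and 3.* The support function of $\mathcal K_k$ is $s_1+\dots+s_k$. That of $\mathcal R_\pm$ is $s_1+\dots+s_{n-1}\pm\operatorname{sgn}(\det Y)s_n$; see [14, 17]. These functions are linear on chambers, and support functions add under Minkowski sums.

*Step 2: necessity in cases 2 and 3.* If $m>n$, Lemma 3 gives (3) everywhere, and we set $w_+=w_-=w_n$.

If $m=n$, apply Lemma 3 to $h$ and to $Y\mapsto h(\operatorname{diag}(1,\dots,1,-1)Y)$. We obtain one formula (3) for each sign of the determinant, and they agree on singular matrices. Comparing their odd parts on rank-one matrices shows that they have the same $C$. They then have the same $w_1,\dots,w_{n-1}$. Call their last coefficients $w_+$ and $w_-$.

Let $h_0=h-\langle C,\cdot\rangle$. For each sign, the function $s\mapsto h_0(\operatorname{diag}(s_1,\dots,s_{n-1},\pm s_n))$ is convex and symmetric on the positive orthant. Its gradient at a strictly decreasing $s$ is $(w_1,\dots,w_{n-1},w_\pm)$. Monotonicity of the gradient, applied to a swap of adjacent coordinates, gives $w_1\ge\dots\ge w_{n-1}\ge w_\pm$. Convexity of $h_0$ as the last diagonal entry crosses zero gives $w_++w_-\ge0$.

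The following coefficients are therefore nonnegative, and they reproduce $h_0$:

$$
\rho_k=w_k-w_{k+1}\ \ (k\le n-2),\qquad\rho_{n-1}=w_{n-1}-\max\{w_+,w_-\},
$$

$$
\rho_n=\tfrac12(w_++w_-),\qquad\rho_\pm=\tfrac12[w_\pm-w_\mp]_+ .
$$

*Step 3: the case $2\times2$.* Decompose $Y=Y_++Y_-$ along the orthogonal planes spanned by the rotations and by the reflections. Write $|\cdot|$ for the spectral norm. The identity

$$
\operatorname{diag}(s_1,s_2)=\tfrac{s_1+s_2}2I+\tfrac{s_1-s_2}2\operatorname{diag}(1,-1)
$$

shows that $\|Y\|_*=2\max\{|Y_+|,|Y_-|\}$. It also shows that the chambers are the sets $\{xO+yO':x\ge y\ge0\}$, with $O,O'$ orthogonal matrices of opposite determinants. Sufficiency follows.

For necessity, let $h_\pm$ be the restrictions of $h$ to the two planes. If $|Y_+|>|Y_-|$, then $Y_+$ is a positive multiple of $\operatorname{polar}(Y)$. Lemma 2(c) then gives $\partial h(Y)\subset\partial h(Y_+)$. For fixed $Y_-$, the Lipschitz function $Y_+\mapsto h(Y_++Y_-)-h_+(Y_+)$ thus has zero gradient almost everywhere on the connected open set $\{|Y_+|>|Y_-|\}$. Hence

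$$
h(Y)=h_+(Y_+)+g_-(Y_-)\qquad\text{when }|Y_+|\ge|Y_-|.
$$

The function $g_-$ is positively homogeneous. It is convex, as one sees by fixing a large $Y_+$. Symmetrically, $h(Y)=g_+(Y_+)+h_-(Y_-)$ when $|Y_+|\le|Y_-|$.

The two formulas give $(h_+-g_+)(Y_+)=(h_--g_-)(Y_-)$ whenever $|Y_+|=|Y_-|$. Both functions therefore equal $2\rho|\cdot|$ for one constant $\rho$, and

$$
h(Y)=g_+(Y_+)+g_-(Y_-)+\rho\|Y\|_* .
$$

On a quadrant $\{xO+yO':x,y\ge0\}$ the first two terms are linear, so convexity forces $\rho\ge0$. Take $\mathcal A_\pm$ to be the planar sets with support functions $g_\pm$. ∎

**Proof of Corollary 1.** On $\mathcal K_r$, both $Y$ and $\operatorname{polar}(Y)$ expose the face where $u_i^\top Wv_i=1$ for all $i$ with $s_i>0$. This proves sufficiency.

Conversely, the hypothesis implies that any point of $\partial h(\sum_{i\le r}u_iv_i^\top)$ maximizes every $\sum_is_iu_iv_i^\top$ with all $s_i>0$. So $h$ is linear on each such orthant, and Theorem 1 applies. A sum of convex functions is affine on a convex set only if each summand is. This excludes $\mathcal K_k$ for $k<r$ and, in case 3, $\mathcal R_\pm$. In case 4 the orthants are $\{xO+yO':x\ge|y|\}$. Linearity on them forces $\mathcal A_\pm$ to have zero width in every direction. ∎

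### A.2 Proof of Theorem 2

We use Nagumo's theorem [22, Theorem 1.2.1] in the following form. Let $\Gamma$ be a closed subset of a Euclidean space and $\mathsf v$ a locally Lipschitz vector field. Suppose that

$$
\liminf_{\tau\downarrow0}\tau^{-1}\operatorname{dist}(x+\tau\mathsf v(x),\Gamma)=0\qquad\text{for all }x\in\Gamma.
$$

Then each solution of $\dot x=\mathsf v(x)$ that starts in $\Gamma$ stays in $\Gamma$ for as long as it exists.

*Step 1: a first-order violation.* Take $\Gamma=\{(W,N):W\in\mathcal W,\ N\in\mathcal N(W)\}$ and $\mathsf v(W,N)=(0,\frac12NN^\top N)$. The flow is $(W,N)\mapsto(W,\Phi_{-\tau}N)$. Since (1) fails, this flow does not preserve $\Gamma$. Hence the lower limit is positive at some $(W_1,N)\in\Gamma$, and necessarily $N\ne0$. For large $\varepsilon$ put

$$
Y_\varepsilon=\Phi_{-1/\varepsilon}(N)=N+\frac{NN^\top N}{2\varepsilon}+O(\varepsilon^{-2}).
$$

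There are $c,\varepsilon_0>0$ such that $\operatorname{dist}((W_1,Y_\varepsilon),\Gamma)\ge\sqrt c/\varepsilon$ for all $\varepsilon\ge\varepsilon_0$.

*Step 2: the stationarity gap.* Since $\Phi_{1/\varepsilon}(Y_\varepsilon)=N$, the point $W_1$ is a rest point. Let $\mathcal G=\mathcal G_\alpha(W_1)$. The characterization of the projection gives $(W_1-\alpha\mathcal G,\,Y_\varepsilon+\mathcal G)\in\Gamma$. Therefore $(1+\alpha)\|\mathcal G\|\ge\sqrt c/\varepsilon$.

*Step 3: the two objectives.* For the quadratic, $W^\star=\Pi(W_1+Y_\varepsilon)$, so $\|W_1-W^\star\|=\|\mathcal G_1(W_1)\|$.

For the last assertion, take $F=-\langle Y_\varepsilon,\cdot\rangle-q$. Here $q\ge0$ is a fixed smooth function with compact support in the interior of $\mathcal W$ and with maximum above $\operatorname{diam}(\mathcal W)\sup_\varepsilon\|Y_\varepsilon\|$. All global minimizers are then interior. Since $N\ne0$, the point $W_1$ lies on the boundary, where $\nabla q=0$. ∎

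### A.3 Proof of Theorem 3

Points are trivially compatible. Conversely, if $\mathcal W$ is compatible, scaling and Lemma 1 again give (2).

*Step 1: an invariant subspace.* Choose an orthonormal pair $e_1,e_2$ in each mode. Let $\mathcal E$ be the space of tensors

$$
z_1\otimes e_1^{\otimes(k-1)}+z_2\otimes e_2^{\otimes(k-1)},\qquad z_1,z_2\in\operatorname{span}(e_1,e_2),
$$

identified with the $2\times2$ matrices $Z=[z_1\ z_2]$. The Gram matrix of the first mode is $ZZ^\top$. Since $k\ge3$, that of every other mode is $\operatorname{diag}(d_1,d_2)$, where $d_j=\|z_j\|^2$. Thus $\Phi_\tau$ preserves $\mathcal E$, and

$$
\Phi_\tau(Z)=(I+\tau ZZ^\top)^{-1/(2k)}\,Z\,\operatorname{diag}(g_1,g_2),\qquad g_j=(1+\tau d_j)^{-(k-1)/(2k)}.
$$

*Step 2: one curve spans $\mathcal E$.* Choose an invertible $Z$ whose columns are nonorthogonal and of different lengths. Its singular values satisfy $s_1^2>d_j>s_2^2$, and its left singular vectors satisfy $u_i^\top z_j\ne0$. The four coordinates $u_i^\top\Phi_\tau(Z)e_j$ are therefore nonzero multiples of $f_ig_j$, where $f_i=(1+\tau s_i^2)^{-1/(2k)}$.

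These four functions are linearly independent. A relation $f_1q_1+f_2q_2=0$ on $\tau\ge0$, with $q_i\in\operatorname{span}(g_1,g_2)$, continues analytically to $\tau>\tau_0=-s_1^{-2}$. The functions $f_2,q_1,q_2$ are analytic at $\tau_0$, while $f_1$ blows up there with noninteger order. Hence $q_1=0$, and then $q_2=0$. Finally, $g_1$ and $g_2$ are independent because $d_1\ne d_2$.

The convex cone $\mathcal T$ generated by $\{\Phi_\tau(Z):\tau\ge0\}$ thus has an interior point $Z_0$ in $\mathcal E$.

*Step 3: rotate.* By (2), $h$ is linear on $\mathcal T$. For a planar rotation $O$ we have $\Phi_\tau(OZ)=O\Phi_\tau(Z)$, so $h$ is also linear on $O\mathcal T$. The gradient of $h|_{\mathcal E}$ is therefore locally constant along the circle $\{OZ_0\}$, which contains $-Z_0$.

It follows that $h(Y)+h(-Y)=0$ for all $Y\in\mathcal E$ near $Z_0$. So $\mathcal W-\mathcal W$ is orthogonal to $\mathcal E$, and in particular to $e_1^{\otimes k}$. The orthonormal pairs were arbitrary and rank-one tensors span the space. Hence $\mathcal W-\mathcal W=\{0\}$. ∎

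### A.4 Proof of Theorem 4

The first lemma is standard; see [23].

**Lemma 4 (Lipschitz spectral maps).** *Let $f$ be a real $\lambda$-Lipschitz function. Then $\|f(A)-f(A')\|\le\lambda\|A-A'\|$ for symmetric matrices with spectra in its domain. If $f$ is defined on $[0,\infty)$ and $f(0)=0$, then $\|f[Y]-f[Z]\|\le\lambda\|Y-Z\|$.*

*Proof.* With orthonormal eigenpairs $(\lambda_i,p_i)$ and $(\lambda'_j,p'_j)$,

$$
\|f(A)-f(A')\|^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)^2\langle p_i,p'_j\rangle^2.
$$

This gives the first claim. For the second, apply it to the odd extension of $f$ and to matrices of the form $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. ∎

**Lemma 5 (One projected step).** *Let $\mathcal W$ be compatible. Let $\varphi:[0,\infty)\to[0,\infty)$ have $\varphi(0)=0$ and all difference quotients in $[1/\Lambda,1]$. For $W\in\mathcal W$, $Y=-\nabla F(W)$ and any matrix $E$, put*

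$$
W^+=\Pi\big(W+\alpha(\varphi[Y]+E)\big),\qquad S=(W^+-W)/\alpha .
$$

*Then $\langle Y,S\rangle\ge\|S\|^2-\Lambda\|E\|\|S\|$ and $\|\mathcal G_\alpha(W)\|\le\Lambda(\|S\|+\|E\|)$.*

*Proof.* Let $\psi=\varphi^{-1}$ and $Z=\varphi[Y]$. The projection gives $Z+E-S\in\mathcal N(W^+)$. By Lemma 2(c),

$$
N:=\psi[Z+E-S]\in\mathcal N(W^+).
$$

Write $Y-N=A_1+A_2$, where $A_1=\psi[Z]-\psi[Z-S]$ and $A_2=\psi[Z-S]-N$. Apply Lemma 4 to $\psi-\frac{\Lambda+1}2\mathrm{id}$ and to $\psi$. This gives

$$
\big\|A_1-\tfrac{\Lambda+1}2S\big\|\le\tfrac{\Lambda-1}2\|S\|,\qquad\|A_2\|\le\Lambda\|E\|.
$$

In particular, $\langle A_1,S\rangle\ge\|S\|^2$ and $\|A_1-S\|\le(\Lambda-1)\|S\|$. The first claim follows because $\langle N,S\rangle\ge0$.

Since $W^+=\Pi(W^++\alpha N)$ and $\Pi$ is nonexpansive,

$$
\|\Pi(W+\alpha Y)-W^+\|\le\alpha\|Y-N-S\|\le\alpha\{(\Lambda-1)\|S\|+\Lambda\|E\|\}.
$$

Adding $\|W^+-W\|=\alpha\|S\|$ proves the second claim. ∎

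For a random sequence, write $\|x\|_T=(\sum_{t\le T}\mathbb E\|x_t\|^2)^{1/2}$. Let $\Delta x$ be its sequence of increments $x_t-x_{t-1}$, with first term zero.

**Lemma 6 (Exponential averages).** *Every square-integrable sequence satisfies*

$$
\|\mathrm{EMA}_\beta(x)-x\|_T\le\frac\beta{1-\beta}\|\Delta x\|_T.
$$

*A martingale-difference sequence with $\mathbb E\|x_t\|^2\le v^2$ satisfies $\|\mathrm{EMA}_\beta(x)\|_T^2\le v^2\{(1-\beta)T+\log(eT)\}$.*

*Proof.* The lag $l_t=\mathrm{EMA}_{\beta,t}(x)-x_t$ obeys $l_1=0$ and

$$
l_t=\frac{\beta-\beta^t}{1-\beta^t}\,(l_{t-1}-\Delta x_t).
$$

So $\|l\|_T\le\beta(\|l\|_T+\|\Delta x\|_T)$, which is the first claim. The sum of the squared weights at time $t$ is at most the largest weight, which is $(1-\beta)/(1-\beta^t)\le1-\beta+1/t$. Orthogonality of martingale differences gives the second claim. ∎

**Proof of Theorem 4.** *Step 1: the reference direction.* On $[0,B]$, let

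$$
\varphi(s)=s\Big(1+\frac{a+s^2}\varepsilon\Big)^{-1/4}\Big(1+\frac{b+s^2}\varepsilon\Big)^{-1/4}.
$$

Then $\varphi(s)/s\in[(1+2\omega)^{-1/2},1]$, and

$$
\frac{s\varphi'(s)}{\varphi(s)}=\frac12\Big(\frac{\varepsilon+a}{\varepsilon+a+s^2}+\frac{\varepsilon+b}{\varepsilon+b+s^2}\Big)\in\Big[\frac1{1+\omega},1\Big].
$$

Thus $\varphi'\in[1/\Lambda,1]$. Extend $\varphi$ beyond $B$ with slope one.

Put $H_t=\nabla F_t(W_t)$. Define $E_t$ so that the Shampoo step before projection is $\alpha(\varphi[-H_t]+E_t)$, and let $S_t=(W_{t+1}-W_t)/\alpha$.

*Step 2: descent.* Lemma 5 gives $\langle-H_t,S_t\rangle\ge\frac34\|S_t\|^2-\Lambda^2\|E_t\|^2$. By smoothness and $\alpha L\le\frac12$,

$$
F_t(W_{t+1})\le F_t(W_t)-\tfrac\alpha2\|S_t\|^2+\alpha\Lambda^2\|E_t\|^2 .
$$

Let $\mathcal I=(F_1(W_1)-F_\star+\mathbb E\mathcal V_T)/\alpha$. Summing over $t$ and taking expectations yields

$$
\|S\|_T\le\sqrt{2\mathcal I}+\sqrt2\,\Lambda\|E\|_T.\tag{7}
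$$

*Step 3: the direction error.* The matrix $\varphi[H_t]$ is the preconditioned momentum with $M_t,D_t^L,D_t^R$ replaced by $H_t$, $H_tH_t^\top+aI$ and $H_t^\top H_t+bI$. On $[0,\infty)$, the function $x\mapsto(1+x/\varepsilon)^{-1/4}$ is bounded by one and is $1/(4\varepsilon)$-Lipschitz. Lemma 4 therefore gives

$$
\|E_t\|\le\|M_t-H_t\|+\frac B{4\varepsilon}\Big(\|D_t^L-H_tH_t^\top-aI\|+\|D_t^R-H_t^\top H_t-bI\|\Big).\tag{8}
$$

The matrix $G_tG_t^\top-H_tH_t^\top-aI$ is the sum of a term of norm at most $\chi$ and a martingale difference of $L^2$ norm at most $2B\sigma+\sigma^2\le3B\sigma$. Moreover, $\|\Delta(HH^\top)_t\|\le2B\|\Delta H_t\|$. The same statements hold for the right factor.

Put $n_i=(1-\beta_i)T+\log(eT)$. Lemma 6 and (8) give

$$
\|E\|_T\le\ell\|\Delta H\|_T+\mathcal Z,\qquad\mathcal Z=\sigma\sqrt{n_1}+\tfrac32\omega\sigma\sqrt{n_2}+\frac{B\chi\sqrt T}{2\varepsilon}.
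$$

*Step 4: absorption.* We have $\|\Delta H\|_T\le\sqrt{\mathcal H_T}+\alpha L\|S\|_T$ and $\alpha L\Lambda\ell\le\frac14$. Hence

$$
\Lambda\|E\|_T\le\tfrac14\|S\|_T+\Lambda\big(\ell\sqrt{\mathcal H_T}+\mathcal Z\big).
$$

Since $\mathcal W$ is bounded, $\|S\|_T$ is finite. Combining the last display with (7) gives

$$
\|S\|_T+\Lambda\|E\|_T\lesssim\sqrt{\mathcal I}+\Lambda\big(\ell\sqrt{\mathcal H_T}+\mathcal Z\big).
$$

By Lemma 5, $\sum_t\mathbb E\|\mathcal G_{\alpha,t}(W_t)\|^2\le\Lambda^2(\|S\|_T+\|E\|_T)^2$. Substituting and dividing by $T$ completes the proof. ∎

**Proof of Corollary 2.** Subtract from each $F_t$ its minimum over $\mathcal W$, which leaves the algorithm unchanged. Then $(F_{t+1}-F_t)(W_{t+1}^\star)\le0$, so

$$
(F_{t+1}-F_t)(W_{t+1})\le\delta_t\|W_{t+1}-W_{t+1}^\star\|.
$$

With $R=\sum_{t\le T}\mathbb E\|W_t-W_t^\star\|^2$, the Cauchy–Schwarz inequality gives $\mathbb E\mathcal V_T\le\sqrt{\mathcal H_TR}$.

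For $\alpha\le1/L$, strong convexity gives $\mu\|W-W_t^\star\|\le2\|\mathcal G_{\alpha,t}(W)\|$ [24, §2.2.3]. Let $\gamma=(\mathcal H_T/T)^{1/3}$. Both $1/\alpha$ and $\ell$ are $O(1/\gamma)$, so Theorem 4 yields

$$
R\le K'\Big\{\frac{1+\sqrt{\mathcal H_TR}}\gamma+\frac{\mathcal H_T}{\gamma^2}+\gamma T+\log(eT)\Big\}
$$

for a constant $K'=K'(\mu,L,B,\varepsilon,\mathcal W)$. Young's inequality absorbs the square root. Since $\mathcal H_T=\gamma^3T$ and $\gamma\ge T^{-1/2}$, all remaining terms are $O(\gamma T)$. ∎

### A.5 Proof of Theorem 5

By transposition, assume $m\ge2$. For unit vectors $u,v$ and a vector $x$, take $F(W)=-\langle uv^\top,W\rangle$ and $\Xi_t=\pm xv^\top$ with independent fair signs. The gradients are i.i.d. and do not depend on the iterates. Their second moments are $uu^\top+xx^\top$ and $(1+\|x\|^2)vv^\top$.

Let $\alpha Z_t$ be the Shampoo step before projection. Lemma 6 and the estimate behind (8) give $T^{-1}\sum_t\mathbb E\|Z_t-\widetilde Y\|^2\to0$. Here $\widetilde Y$ is a positive multiple of $\tilde uv^\top$, where

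$$
\tilde u=\big(I+(uu^\top+xx^\top)/\varepsilon\big)^{-1/4}u .
$$

*Step 1: disjoint faces.* Let $x=\lambda(u+u')$, with $u'\perp u$ a unit vector and $\lambda\in[0,1]$. The signed angle from $u$ to $\tilde u$ in the plane of $u,u'$ depends only on $\lambda$ and $\varepsilon$, and it is continuous in $\lambda$. It vanishes at $\lambda=0$. It does not vanish at $\lambda=1$, because $u$ is then not an eigenvector of $uu^\top+xx^\top$. So every direction within some fixed angle $\vartheta>0$ of $u$ occurs as the direction of $\tilde u$.

Suppose that $\partial h(uv^\top)$ and $\partial h(\tilde uv^\top)$ always intersect. Then $z\mapsto h(zv^\top)$ is linear on every planar sector of angle $\vartheta$. Covering a plane by overlapping sectors gives $h(-uv^\top)=-h(uv^\top)$ for all $u,v$. This makes $\mathcal W$ a point, contrary to the hypothesis. We may therefore fix $u,v,x$ for which the two faces are disjoint.

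*Step 2: convergence to the wrong face.* Let $\widetilde W\in\partial h(\widetilde Y)$. The projection inequality gives

$$
2\alpha\langle Z_t,\widetilde W-W_{t+1}\rangle\le\|W_t-\widetilde W\|^2-\|W_{t+1}-\widetilde W\|^2 .
$$

Sum over $t$ and use $\alpha T\to\infty$ and the boundedness of $\mathcal W$. The average expectation of $h(\widetilde Y)-\langle\widetilde Y,W_t\rangle$ then tends to zero.

The two faces are disjoint and $\mathcal W$ is compact. Hence

$$
\big\{h(\widetilde Y)-\langle\widetilde Y,W\rangle\big\}+\big\{F(W)-\min_{\mathcal W}F\big\}
$$

is bounded below on $\mathcal W$ by a positive constant. Averaging this bound along the iterates proves the claim. ∎
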